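# The Star Height of LDQL: Lower Bounds for Navigating the Web of Linked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** LDQL is a query language for the Web of Linked Data in which a navigation step may be an arbitrary subquery. Hartig and Pérez showed that subqueries can replace every navigation operator other than the Kleene star. We ask whether they can also reduce the nesting and the number of stars, assuming that queries compare URIs only by equality. For a class of regular path queries that includes all those given by finitely many forbidden sequences of predicates, we prove that the least star height in LDQL is exactly the classical star height. For these queries, negation, joins, dynamic seeds, and even unsafe access to the whole Web save no level of nesting. In particular, the star height hierarchy of LDQL is strict, already for regular paths over two predicates. We also give a path query, defined by an $n$-state automaton over $n^2$ predicates, that needs at least $2^n-1$ stars. Finally, we show that the equality does not extend to all regular path queries: some have arbitrarily large classical star height, but star height one in LDQL.

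## 1 Introduction

A query over the Web of Linked Data has to say which documents to retrieve and what to compute from them. In LDQL, the language of Hartig and Pérez [15], link path expressions select the documents and SPARQL patterns compute the result. The two parts can be nested, because any query may serve as a step of a path. This feature makes link patterns, concatenation, alternation, and tests redundant [15, Proposition 1]. It also underlies the translations of property paths and NautiLOD into LDQL [15, Theorems 2 and 3].

These results leave the Kleene star in place. It is natural to hope for a stronger normal form in which the nesting of stars is bounded. A single step of LDQL can use joins, negation, and quantification over all documents. On words, much less is enough. The star height of regular expressions is unbounded [8, 6], but a recent preprint shows that complementation reduces it to at most three [19].

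Our main contribution is a method for proving that such reductions are impossible on finite Webs. It applies to all LDQL queries, Web-safe or not, that compare URIs only by equality. We identify a class of regular languages, called *brittle*, for which the least star height of an LDQL query equals that of a regular expression. The class contains every language defined by finitely many forbidden factors. It also contains two-letter languages of every positive star height, so no bound on the nesting of stars is possible.

Our second contribution concerns size. We show that an LDQL query that follows the walks of the complete automaton with $n$ states and $n^2$ letters must contain at least $2^n-1$ stars. This extends the exponential bound of Ehrenfeucht and Zeiger [9] from regular expressions to a language with first-order logic between the stars. Arguments on words cannot give this result, since on words two stars and one join suffice.

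Our last contribution marks a limit of the first. For some regular languages, joins reduce an arbitrarily large star height to one, on all Webs.

The closest earlier results concern transitive closure logics. Grädel and McColm [12] proved that interleaving negation with transitive closure gives a strict hierarchy on finite structures. Nested path queries without negation are studied in [4], and a different limitation of LDQL is shown in [3]. Uezato and Nakamura [21] prove an exponential lower bound for translating three-variable logic into the calculus of relations with closure. As in our proof, a closure often fails there because it becomes a complete relation. In contrast to these works, we bound the stars needed for plain regular paths, against queries with negation and any number of variables. In spirit, our equality resembles the proof that the variable hierarchy of the $\mu$-calculus is strict [2], which also shows that a richer logic does not help to define certain existential properties.

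Section 2 recalls LDQL. Section 3 defines star height and states the theorem behind our lower bounds. Section 4 compares LDQL with regular expressions and automata, Section 5 shows how joins can save stars, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Data Model and Query Language

We follow [15]. A *Web* $W$ consists of finitely many documents, each holding a finite set of RDF triples, and a partial map $adoc$ from URIs onto these documents. Queries $q$ and link path expressions (LPEs) $e$ have the following syntax:

$$q ::= \langle e,P\rangle \;\big|\; (\mathsf{SEED}\ U\ q) \;\big|\; (\mathsf{SEED}\ ?v\ q) \;\big|\; (q\ \mathsf{AND}\ q) \;\big|\; (q\ \mathsf{UNION}\ q) \;\big|\; \pi_V q$$

$$e ::= \varepsilon \;\big|\; lp \;\big|\; e/e \;\big|\; (e|e) \;\big|\; e^* \;\big|\; [e] \;\big|\; \langle ?v,q\rangle$$

An LPE maps a context URI $u$ to a set of URIs $[\![e]\!]^u_W$, which is empty if $u\notin\mathrm{dom}(adoc)$. A link pattern $lp$ follows matching triples of $adoc(u)$. For instance, $\langle +,a,\_\rangle$ returns every $v\in\mathrm{dom}(adoc)$ such that $\langle u,a,v\rangle$ is in $adoc(u)$. The expressions $\varepsilon$, $e/e$, $e|e$, $e^*$, and $[e]$ denote identity, composition, union, iteration, and a nonemptiness test. The expression $\langle ?v,q\rangle$ evaluates $q$ from the single seed $u$ and returns the URIs bound to $?v$.

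A query maps a finite set $S$ of seed URIs to a set of solution mappings $[\![q]\!]^S_W$. The query $\langle e,P\rangle$ evaluates the SPARQL pattern $P$ on the documents that $e$ selects from the seeds. These documents are the named graphs, and their union is the default graph. The operator $\mathsf{SEED}\ U$ replaces the seeds by $U$. The operator $\mathsf{SEED}\ ?v$ tries every URI as the seed and binds it to $?v$. The remaining operators are join, union, and projection. A query is *Web-safe* if it can be computed by finitely many URI lookups, without prior knowledge of the Web.

Patterns may use AND, UNION, OPT, FILTER, GRAPH, and BIND. **Throughout the paper, filters are Boolean combinations of equality and boundness tests, and BIND assigns a constant or a variable.** This covers all constructions in [15], and it allows negation through OPT. It excludes order comparisons and string operations on URIs.

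## 3 Star Height of LDQL Queries

### 3.1 Path Queries and Star Trees

Let $L$ be a nonempty regular language whose letters are URIs, and let $\Sigma$ be the set of letters occurring in $L$. We write $\mathrm{Fact}(L)$ for the set of factors of words of $L$, and $\mathrm{sh}(L)$ for the least star height of a regular expression for $L$.

A Web determines a $\Sigma$-labeled graph on $\mathrm{dom}(adoc)$, with an $a$-edge from $u$ to $v$ if $\langle u,a,v\rangle$ is in $adoc(u)$. Conversely, a finite $\Sigma$-labeled graph $H$ determines a Web $W_H$ with one document per vertex, listing the outgoing edges of that vertex. We always take the vertices of $H$ to be URIs that occur neither in $\Sigma$ nor in the query under consideration.

**Definition 1.** A query $q$ **expresses** $L$ if, for every Web $W$, every $u\in\mathrm{dom}(adoc)$, and every URI $v$, we have $\{?x\mapsto v\}\in[\![q]\!]^{\{u\}}_W$ exactly when some walk from $u$ to $v$ has its label in $L$.

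**Definition 2.** The **star tree** of $q$ has a root $\top$ and one node for each occurrence of a star in $q$, including those in subqueries. The parent of a star is the nearest star enclosing it, or $\top$ if there is none. The **star height** of $q$ is the height of this tree. We write $\mathrm{ht}(L)$ for the least star height of a query that expresses $L$.

We read a regular expression $e$ as an LPE by replacing each letter $a$ with $\langle +,a,\_\rangle$. The Web-safe query $\langle e,(\mathsf{GRAPH}\ ?x\ \{\,\})\rangle$ then expresses the language of $e$. Hence $\mathrm{ht}(L)\le\mathrm{sh}(L)$.

*Example 1.* Let $\Sigma_n=\{a_{pr}\mid 1\le p,r\le n\}$. A *route* is a word $a_{p_0p_1}a_{p_1p_2}\cdots a_{p_{k-1}p_k}$, and $p_i$ is its *state* at position $i$. The language $\mathrm{Route}_n$ of all routes, including the empty word, is accepted by an automaton with $n$ states, all initial and final. If $C$ is the set of routes of length two, then

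$$\mathrm{Route}_n=C^*(\varepsilon|\Sigma_n)\ \cap\ \big(\varepsilon\,|\,\Sigma_nC^*(\varepsilon|\Sigma_n)\big).$$

Thus two unnested stars and one AND suffice on Webs with at most one walk between any two URIs. On other Webs this query may be wrong, because its two parts can use different walks.

### 3.2 Parses

Fix a query $q$ and a Web $W_H$. For a star $\nu=e^*$ of $q$, let

$$R_\nu=\{(u,v)\mid v\in[\![e]\!]^u_{W_H}\},\qquad T_\nu=\{(u,v)\mid v\in[\![e^*]\!]^u_{W_H}\}.$$

Let $R_\top$ contain the pairs $(u,v)$ such that $u$ is a vertex and $\{?x\mapsto v\}\in[\![q]\!]^{\{u\}}_{W_H}$. We view $H$ as a structure on the set of all RDF terms. It has unary predicates for the URIs and the vertices, an edge relation $E_a$ for each $a\in\Sigma$, and constants for the terms in $\Sigma$ and in $q$.

**Lemma 1.** *There is a number $m$, depending only on $q$ and $\Sigma$, such that for every node $\nu$ of the star tree, $R_\nu$ is defined by a first-order formula of quantifier rank at most $m$ over $H$ and the relations $T_\mu$ for the children $\mu$ of $\nu$.*

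These formulas may inspect the whole Web. We show that a correct query must nevertheless decompose words much as a regular expression does. The *positions* of a word $w$ are $0,\dots,|w|$. An *interval* $[i,j]$ with $i<j$ has the *label* $w[i,j]$, formed by letters $i+1,\dots,j$.

**Definition 3.** A **$c$-parse** of a nonempty word $w$ over a star tree assigns to each node $\nu$ a set of intervals, the *$\nu$-intervals*. Each $\nu$-interval $[i,j]$ is divided by *cut points* $i=i_0<\dots<i_k=j$ into *steps* $[i_{t-1},i_t]$. We require that:

1. the only $\top$-interval is $[0,|w|]$, and it has a single step;
2. every step of a $\nu$-interval is covered by at most $c$ *pieces*, each of which is an interval of length one or a $\mu$-interval for a child $\mu$ of $\nu$.

Pieces may overlap and may extend beyond the step. In any case, a step can be cut into at most $c$ parts, each contained in a piece.

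**Theorem 1.** *Let $q$ express $L$. There is a number $c$ with the following property. For every finite nonempty set $\Lambda$ of nonempty words of $L$, one can assign to each star $\nu$ a set $K_\nu$ of nonempty words such that*

1. *$K_\nu^*\subseteq\mathrm{Fact}(L)$, and*
2. *every $w\in\Lambda$ has a $c$-parse over the star tree of $q$ in which, for each star $\nu$, all steps of $\nu$-intervals have labels in $K_\nu$.*

*Proof (Sketch).* We build a Web in which each walk labeled by a factor of $L$ carries one bit. To answer correctly, $q$ must compare the values of such a bit at the two ends of a walk labeled $w$. A first-order formula can chain only boundedly many comparisons. A star can chain any number, but it cannot remember which step it took last. If its steps can be combined into a word outside $\mathrm{Fact}(L)$, then Ramsey theory provides a detour along which the star loses the bit. □

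The proof needs $q$ to be correct only on the Webs $W_H$, and only for pairs of distinct vertices. There, Definition 1 agrees with the semantics of NautiLOD and of context-based property paths, so our bounds apply to every translation of these formalisms into LDQL. The proof also applies unchanged to first-order logic with transitive closure of binary formulas without parameters.

## 4 Comparison with Regular Expressions and Automata

For regular expressions, lower bounds on star height and size go back to [8, 18, 9]; see [14] for a survey. We now use Theorem 1 to obtain such bounds for LDQL.

### 4.1 Comparison of Star Heights

Let $\eta:\Sigma^*\to M$ be the syntactic morphism of $L$. A finite monoid is in the class **DA** if it satisfies $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$, where $s^\omega$ is the idempotent power of $s$.

**Definition 4.** A submonoid $N$ of $M$ is **viable** if $\eta^{-1}(N)\subseteq\mathrm{Fact}(L)$. The language $L$ is **brittle** if every viable submonoid is in **DA**.

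Informally, the pieces of a brittle language can be freely recombined only if they interact in a simple way. The monoid $M$ itself need not be in **DA**.

Let $D_n$ be the set of words over $\{a,b\}$ in which the number of $a$'s minus the number of $b$'s is zero, and lies in $\{0,\dots,n-1\}$ for every prefix. It describes going down and up a hierarchy of $n$ levels, starting and ending at the top.

**Lemma 2.** *The languages $D_n$ are brittle. So is every nonempty language $\Sigma^*\setminus\Sigma^*\Phi\Sigma^*$ with $\Phi$ finite.*

**Theorem 2.** *If $L$ is brittle, then $\mathrm{ht}(L)=\mathrm{sh}(L)$.*

*Proof (Sketch).* By Theorem 1, the steps of a star generate a viable submonoid. Products in a monoid from **DA** are described by regular expressions of star height one. Hence each level of the star tree costs one level of classical stars. □

In particular, $\mathrm{ht}(L)$ is computable for brittle $L$, by Hashiguchi's algorithm for $\mathrm{sh}(L)$ [16].

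**Corollary 1.** *For every $h\ge1$ there is a Web-safe query of star height $h$, with two predicates and no subqueries, that is not equivalent to any LDQL query of smaller star height.*

*Proof.* If the trim minimal automaton of a language has one final state and a deterministic reversal, then the star height of the language is the cycle rank of that automaton [18]. For $D_n$ the automaton is a path on $n$ states with edges in both directions. Its cycle rank satisfies $r(1)=0$ and $r(n)=1+r(\lfloor n/2\rfloor)$. So $\mathrm{sh}(D_{2^h})=h$, and Lemma 2 and Theorem 2 apply. □

### 4.2 Comparison of Sizes

**Theorem 3.** *Every query that expresses $\mathrm{Route}_n$ has star height at least $n$ and contains at least $2^n-1$ stars.*

*Proof (Sketch).* Theorem 1 associates a single state with each star that is used. For every nonempty set $S$ of states, we find a star whose branch in the star tree carries exactly the states in $S$. □

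State elimination gives a regular expression for $\mathrm{Route}_n$ of star height at most $n$ and size $2^{O(n)}$ (see [14]). So the first bound is exact, and the least size of a query is $2^{\Theta(n)}$.

## 5 Joins That Save Stars

In Example 1 the join fails because its parts may use different walks. This does no harm if every disagreement between those walks itself produces a valid walk.

Let $n\ge2$, and let $\Sigma_n^-$ be $\Sigma_n$ without the letters $a_{pp}$. For a word $u$ over $\Sigma_n^-$, let $\mathrm{Err}(u)$ be the set of states $p$ such that $u$ has a factor $a_{sp}a_{rt}$ with $r\ne p$. With one more predicate $\#$, define

$$L_n=\{u\#v\mid \mathrm{Err}(u)\neq\mathrm{Err}(v)\ \text{ or }\ \mathrm{Err}(u)=\mathrm{Err}(v)=\emptyset\},$$

where $u$ and $v$ range over the words over $\Sigma_n^-$.

**Theorem 4.** *We have $\mathrm{sh}(L_n)\ge n/2-1$. However, $L_n$ is expressed by a Web-safe query of star height one and size polynomial in $n$ that uses neither OPT, FILTER, nor SEED.*

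*Proof (Sketch).* On each side of $\#$, the query asks for $n$ walks, the $p$-th of which avoids the error $p$. If two error sets on opposite sides differ, we have a walk in $L_n$. Otherwise all the sets are equal, and hence empty. In contrast, a regular expression of small star height can be made to commit the same single error on both sides. □

The language $L_n$ is star-free, so its syntactic monoid is aperiodic. Thus Theorem 2 becomes false if **DA** is replaced by the class of aperiodic monoids in Definition 4.

## 6 Concluding Remarks and Future Work

Proposition 1 of [15] cannot be strengthened to bound the nesting of stars. For brittle languages no translation into LDQL improves on the classical star height, and translating automata requires exponential size in the worst case. Both bounds come from the fact that an iteration passes nothing but a URI to the next one.

Three questions remain. We do not have a description of $\mathrm{ht}(L)$ for all regular $L$. Our Webs are very large and dense, and the situation may differ when documents have bounded size. Finally, our proofs do not cover order comparisons on URIs, or an extension of LDQL in which a starred subquery can refer to outer variables.

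## References

1. Angles, R., Gutierrez, C.: The expressive power of SPARQL. In: ISWC (2008)
2. Berwanger, D., Grädel, E., Lenzi, G.: The variable hierarchy of the μ-calculus is strict. Theory Comput. Syst. 40 (2007)
3. Bogaerts, B., Ketsman, B., Zeboudj, Y., Aamer, H., Taelman, R., Verborgh, R.: Distributed subweb specifications for traversing the Web. arXiv:2302.14411 (2023)
4. Bourhis, P., Krötzsch, M., Rudolph, S.: How to best nest regular path queries. In: Description Logics (2014)
5. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (1992)
6. Dejean, F., Schützenberger, M.P.: On a question of Eggan. Inf. Control 9 (1966)
7. Diekert, V., Gastin, P., Kufleitner, M.: A survey on small fragments of first-order logic over finite words. Int. J. Found. Comput. Sci. 19 (2008)
8. Eggan, L.C.: Transition graphs and the star-height of regular events. Michigan Math. J. 10 (1963)
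9. Ehrenfeucht, A., Zeiger, P.: Complexity measures for regular expressions. J. Comput. Syst. Sci. 12 (1976)
10. Fouché, W.L.: Symmetry and the Ramsey degree of posets. Discrete Math. 167/168 (1997)
11. Gaifman, H.: On local and non-local properties. In: Logic Colloquium '81 (1982)
12. Grädel, E., McColm, G.L.: Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. Ann. Pure Appl. Logic 77 (1996)
13. Graham, R.L., Rothschild, B.L.: Ramsey's theorem for n-parameter sets. Trans. Amer. Math. Soc. 159 (1971)
14. Gruber, H., Holzer, M.: From finite automata to regular expressions and back: a summary on descriptional complexity. arXiv:1405.5594 (2014)
15. Hartig, O., Pérez, J.: LDQL: A query language for the Web of Linked Data (extended version). arXiv:1507.04614 (2015)
16. Hashiguchi, K.: Algorithms for determining relative star height and star height. Inf. Comput. 78 (1988)
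17. Mašulović, D.: Pre-adjunctions and the Ramsey property. arXiv:1609.06832 (2016)
18. McNaughton, R.: The loop complexity of pure-group events. Inf. Control 11 (1967)
19. OpenAI: Generalized star height at most three. Preprint, github.com/openai/math (2026)
20. Schützenberger, M.P.: Sur le produit de concaténation non ambigu. Semigroup Forum 13 (1976)
21. Uezato, Y., Nakamura, Y.: An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778 (2026)

## A Proofs

### A.1 Proof of Lemma 1

We translate by induction on the syntax and stop at stars. An LPE $e$ becomes a formula $\lambda_e(u,v)$. A subquery is always evaluated from a single URI, which we represent by a variable, or from a constant set. For each set $Y$ of its variables, we construct a formula that defines its solutions with domain exactly $Y$.

A star $\mu$ becomes the atom $T_\mu(u,v)$. The semantic clauses for all other LPEs, and for AND, UNION, projection, and both forms of SEED, use only Boolean connectives and existential quantifiers over RDF terms.

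For $\langle e,P\rangle$, the dataset is first-order definable. A term $g$ is a graph name if it is a vertex and $\lambda_e(u,g)$ holds for some seed $u$. Its graph contains $\langle s,p,o\rangle$ if $s=g$ and $\bigvee_{a\in\Sigma}(p=a\wedge E_a(s,o))$. The default graph is the union of these graphs. The set semantics of each permitted SPARQL operator is a first-order condition on the solutions of its arguments, as in the usual translation [1].

The resulting formulas do not depend on $H$. Let $m$ be their largest quantifier rank. □

### A.2 Proof of Theorem 1

Let $c=2^m$, with $m$ as in Lemma 1. Fix $\Lambda$. Write $F=\mathrm{Fact}(L)$, let $X$ be the finite set of nonempty factors of words in $\Lambda$, and let $\ell$ be their greatest length.

Take an automaton for $L$, without $\varepsilon$-transitions, in which every state lies on an accepting run. Form its product with a counter that has values $0,\dots,\ell+1$ and is incremented by each letter until it reaches $\ell+1$. Let $Q$ be the set of all states of the product. For a word $x$, let $\delta_x\subseteq Q\times Q$ be its transition relation, and let $\delta_x(A)$ be the image of $A\subseteq Q$. Then

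$$\delta_x\ne\emptyset\iff x\in F,\tag{1}$$

$$\text{if }|x|\le\ell\text{ and }\emptyset\ne\delta_y\subseteq\delta_x,\text{ then }|y|=|x|.\tag{2}$$

For (2), consider a run on $y$ that starts with counter value 0.

We construct three graphs in turn: a graph $B$ of paths and detours, a Ramsey graph $G$ for $B$, and the graph $H$ on which we evaluate $q$.

#### The graph B

Start with disjoint paths, called *spines*, one labeled by each word of $\Lambda$. For every two vertices $s,t$ of a spine, with $s$ before $t$, attach the following *detours*, each with fresh inner vertices.

- *Straight detours.* For each $K\subseteq X$ with $K^*\not\subseteq F$, choose $x_1,\dots,x_r\in K$ with $x_1\cdots x_r\notin F$. Necessarily $r\ge2$. Add a path $s=z_0\xrightarrow{x_1}z_1\xrightarrow{x_2}\cdots\xrightarrow{x_r}z_r=t$.
- *Zigzags.* For all $x,y\in X$, add three paths $s=z_0\xrightarrow{x}z_1\xleftarrow{y}z_2\xrightarrow{x}z_3=t$.

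The vertices $z_i$ are the *junctions* of the detour. The resulting graph $B$ is finite and acyclic. Fix a topological order $<$ on it.

Let $\tau(u,v)$ be the union of the relations $\delta_x$ over the labels $x$ of all paths from $u$ to $v$ in $B$. Thus $\tau(u,u)$ is the identity, and $\tau(v,u)=\emptyset$ if $u<v$.

If a segment of a spine leads from $u$ to $v$ and has label $x$, then $\tau(u,v)=\delta_x$. Indeed, any other path from $u$ to $v$ traverses an entire straight detour, so it contributes nothing by (1). The same equation holds for each of the displayed paths $u\xrightarrow{x}v$ between consecutive junctions, since it is the only path from $u$ to $v$.

#### The graph G

We use the Graham–Rothschild theorem [13] in the following form. For all $k$ and $d$ there is an $N$ such that, for every $k$-coloring of the partitions of $\{1,\dots,N\}$, there is a partition into $d$ blocks whose coarsenings have a color that depends only on their number of blocks. The usual statement treats one number of blocks at a time, and $d$ applications give this form.

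The next proof adapts the derivation of the Ramsey property of ordered posets from this theorem [10, 17].

**Lemma 3.** *For every $k$ there is a finite $\Sigma$-labeled graph $G$ such that, for every $k$-coloring $\chi$ of the ordered pairs of its vertices, there is an injective homomorphism $f:B\to G$ with these properties:*

*(a) if a walk in $G$ from $f(u)$ to $f(v)$ has label $y$, then $\delta_y\subseteq\tau(u,v)$;*

*(b) for $u<v$, the color $\chi(f(u),f(v))$ depends only on $\tau(u,v)$.*

*Proof.* Fix a linear order on $2^Q$ that extends inclusion. A *marking* is a map $g$ from the vertices of $B$ to $2^Q$ with $\delta_a(g(u))\subseteq g(v)$ for every $a$-edge from $u$ to $v$. List all markings $g_1,\dots,g_d$ lexicographically, comparing two markings at the first vertex where they differ.

The vertices of $G$ are the tuples in $(2^Q)^N$. There is an $a$-edge from $\mathbf u$ to $\mathbf v$ if $\delta_a(\mathbf u_i)\subseteq\mathbf v_i$ for all $i$.

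A pair $(\mathbf u,\mathbf v)$ is a sequence of $N$ symbols $(\mathbf u_i,\mathbf v_i)$. It is determined by the partition of the indices according to their symbol, together with its *signature*, the list of its distinct symbols in order of first occurrence. Color a partition by the function that sends each signature of the appropriate length to the $\chi$-color of the resulting pair. The number of such functions is bounded independently of $N$. So we can fix $N$, before $\chi$ is given, large enough to apply the Graham–Rothschild theorem.

Let $C_1,\dots,C_d$ be the blocks that the theorem provides, ordered by their least elements. Put $f(u)_i=g_j(u)$ for $i\in C_j$. This is a homomorphism, since each $g_j$ is a marking.

For (a), let $p\in Q$. The map $g(z)=\tau(u,z)(\{p\})$ is a marking with $g(u)=\{p\}$. Following the walk in a coordinate that belongs to $g$ gives $\delta_y(\{p\})\subseteq\tau(u,v)(\{p\})$. Injectivity follows as well: if $u<v$ and $f(u)=f(v)$, then (a) gives $\delta_\varepsilon\subseteq\tau(v,u)=\emptyset$.

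For (b), let $u<v$. The partition of the pair $(f(u),f(v))$ is a coarsening of $C_1,\dots,C_d$, so the color of the pair depends only on its signature. This is the signature of the sequence $(g_j(u),g_j(v))_{j\le d}$. Every symbol $(A,A')$ of this sequence satisfies $\tau(u,v)(A)\subseteq A'$. Conversely, for every such symbol,

$$g^{A,A'}(z)=\tau(u,z)(A)\cup\tau(v,z)(A')$$

is a marking with value $A$ at $u$ and $A'$ at $v$. It is pointwise contained in every other marking with these values, so it is the first of them in the list. It is empty before $u$, and before $v$ it depends only on $A$. Hence the markings $g^{A,A'}$ appear in the lexicographic order of the pairs $(A,A')$. The signature is therefore the sorted list of all $(A,A')$ with $\tau(u,v)(A)\subseteq A'$, which depends only on $\tau(u,v)$. □

Fix $G$ for $k=4^j$, where $j$ is the number of stars in $q$.

#### The graph H

A *track* is the vertex set of a walk in $G$ whose label is in $F$. The vertices of $H$ are the pairs $(u,\alpha)$, where $u$ is a vertex of $G$ and $\alpha$ assigns a bit to every track containing $u$. We say that $(u,\alpha)$ lies *over* $u$. There is an $a$-edge from $(u,\alpha)$ to $(v,\beta)$ if $G$ has an $a$-edge from $u$ to $v$, and $\alpha$ and $\beta$ agree on all tracks that contain both $u$ and $v$. The graph $H$ is finite, and from now on we evaluate $q$ on $W_H$.

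For a track $Y$, let $\sigma_Y$ flip the bit of $Y$ in all vertices over $Y$ and fix every other RDF term. The use of such flips is inspired by [5]. Each $\sigma_Y$ is an automorphism of $H$. By Lemma 1 and induction on the star tree, it preserves all relations $R_\nu$ and $T_\nu$. Any two vertices over the same $u$ differ by a composition of flips.

A relation *joins* $u$ to $v$ if it contains a pair whose components lie over $u$ and $v$, in this order. Color $(u,v)$ by recording, for each star $\nu$, whether $R_\nu$ joins $u$ to $v$ and whether it joins $v$ to $u$. Take $f$ from Lemma 3 and identify each vertex of $B$ with its image. Define

$$K_\nu^{\to}=\{x\in X\mid R_\nu\text{ joins }u\text{ to }v\text{ for some }u<v\text{ in }B\text{ with }\tau(u,v)=\delta_x\}.$$

Define $K_\nu^{\leftarrow}$ in the same way with "joins $v$ to $u$". By Lemma 3(b), "for some" can be replaced by "for all" in both definitions. Let $K_\nu=K_\nu^\to\cup K_\nu^\leftarrow$ if the star of this union is contained in $F$, and let $K_\nu=\emptyset$ otherwise. Then $K_\nu^*\subseteq F$, as the theorem requires.

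**Lemma 4.** *Let $z_0,\dots,z_r$ be the junctions of a detour. Let $R$ be preserved by all flips and join $z_{i-1}$ to $z_i$ for every $i$. Then there is an $R$-walk, through vertices of $H$, from every vertex over $z_0$ to every vertex over $z_r$.*

*Proof.* We first show that no track contains all the junctions. Suppose that a walk in $G$ with label in $F$ visits them all. If it visits $z$ and later $z'$, then $\tau(z,z')\ne\emptyset$ by (1) and Lemma 3(a), so $B$ has a path from $z$ to $z'$.

For a zigzag this is impossible, since $B$ has no path between $z_0$ and $z_2$ in either direction. For a straight detour, the visits must occur in the order $z_0,\dots,z_r$. The labels $y_i$ between consecutive visits satisfy $\delta_{y_i}\subseteq\delta_{x_i}$. Hence $\delta_{y_1\cdots y_r}\subseteq\delta_{x_1\cdots x_r}=\emptyset$, which contradicts (1).

Now let $b_0$ lie over $z_0$. By invariance under flips, every vertex over $z_{i-1}$ has an $R$-successor over $z_i$. So there is an $R$-walk $b_0,\dots,b_r$ over the junctions. Given a track $Y$, choose $i$ with $z_i\notin Y$. Since $\sigma_Y$ fixes $b_i$, the sequence $b_0,\dots,b_i,\sigma_Yb_{i+1},\dots,\sigma_Yb_r$ is an $R$-walk from $b_0$ to $\sigma_Yb_r$. Repeating this, we reach every vertex over $z_r$. □

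#### Linked positions

Fix $w\in\Lambda$, and let $v_0,\dots,v_n$ be its spine. The set $Z=\{v_0,\dots,v_n\}$ is a track. Write $\sigma=\sigma_Z$. A vertex over $v_i$ *has position* $i$. All other terms have no position and are fixed by $\sigma$.

A $\sigma$-invariant binary relation $R$ *links* two distinct positions if there are vertices $b,b'$ with these positions, in either order, such that exactly one of $(b,b')$ and $(b,\sigma b')$ is in $R$. By invariance, $R$ and its converse link the same positions.

A relation $E_a$ links only consecutive positions. Indeed, if $G$ has an $a$-edge from $v_i$ to $v_j$ with $i\ne j$, then $\emptyset\ne\delta_a\subseteq\tau(v_i,v_j)$. So $i<j$, and (2) gives $j=i+1$.

**Lemma 5.** *The relation $R_\top$ links $0$ and $n$.*

*Proof.* For a track $Y$ containing $v_i$, let $\alpha_i(Y)=0$ if $v_0,\dots,v_i\in Y$, and $\alpha_i(Y)=1$ otherwise. The vertices $b_i=(v_i,\alpha_i)$ form a walk labeled $w$. Thus $(b_0,b_n)\in R_\top$.

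Suppose that a walk with label $y\in L$ leads from $b_0$ to $\sigma b_n$. The vertex set $Y$ of its projection to $G$ is a track. The bit of $Y$ is constant along the walk, and it is 0 at $b_0$. It is 0 at $\sigma b_n$ only if $Y\supsetneq Z$, which forces $|y|>n$. But Lemma 3(a) gives $\emptyset\neq\delta_y\subseteq\delta_w$, so $|y|=n$ by (2). Hence $(b_0,\sigma b_n)\notin R_\top$. □

The next lemma is a locality argument in the style of [11].

**Lemma 6.** *If $R_\nu$ links $i<j$, then $[i,j]$ is covered by at most $c$ intervals, each of which has length one or has endpoints linked by $T_\mu$ for a child $\mu$ of $\nu$.*

*Proof.* Let $\Gamma$ be the undirected graph on the positions whose edges are the pairs linked by some $E_a$ or by some such $T_\mu$. Consider formulas $\varphi$ over $H$ and these $T_\mu$. We claim that if $\varphi$ has quantifier rank at most $k$, and every position occurring in a tuple $\bar s$ has $\Gamma$-distance greater than $2^k$ from every position occurring in a tuple $\bar t$, then

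$$\varphi(\bar s,\bar t)\iff\varphi(\bar s,\sigma\bar t).$$

First let $\varphi$ be an atom. If none of its arguments from $\bar t$ has a position, nothing changes. If none of its arguments from $\bar s$ has a position, the claim follows from invariance under $\sigma$. Otherwise the atom is binary, and its arguments have distinct positions that are not adjacent in $\Gamma$. An equality is then false on both sides. Any other atom keeps its truth value by the definition of $\Gamma$.

Boolean connectives are immediate. For an existential quantifier, take a witness. If it has a position within distance $2^{k-1}$ of a position in $\bar t$, append it to $\bar t$. Otherwise append it to $\bar s$. In both cases the hypothesis holds for $k-1$, which gives one implication. The other follows because $\sigma$ is an involution that preserves positions.

Apply the claim to the formula for $R_\nu$ from Lemma 1. It shows that $\Gamma$ has a path from $i$ to $j$ with at most $2^m=c$ edges. The intervals spanned by these edges cover $[i,j]$. □

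**Lemma 7.** *If $T_\nu$ links $i<j$, then $[i,j]$ can be divided into steps whose labels are in $K_\nu$ and whose endpoints are linked by $R_\nu$.*

*Proof.* LPEs return nothing at a URI that is not a vertex. So, between vertices, $T_\nu$ is reachability by $R_\nu$-walks through vertices. Let $R$ be $R_\nu$ or its converse, chosen so that there are $b$ at position $i$ and $b'$ at position $j$ with such an $R$-walk from $b$ to $b'$ but none from $b$ to $\sigma b'$. Passing to the converse only exchanges $K_\nu^\to$ and $K_\nu^\leftarrow$, so we may assume $R=R_\nu$.

Let $b=b_0,\dots,b_r=b'$ be the walk. No pair $(b_{t-1},\sigma b_t)$ is in $R$, since otherwise $b_0,\dots,b_{t-1},\sigma b_t,\dots,\sigma b_r$ would be an $R$-walk to $\sigma b'$. By invariance, $\sigma$ therefore fixes neither $b_{t-1}$ nor $b_t$. So every $b_t$ has a position, and whenever the walk changes position, $R$ links the two positions.

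The label of an interval that the walk crosses forward in one move belongs to $K_\nu^\to$. The label of one that it crosses backward belongs to $K_\nu^\leftarrow$. Since $i<j$, there is some $x\in K_\nu^\to$.

If there were some $y\in K_\nu^\leftarrow$, then Lemma 4 would apply to the zigzag for $x,y$ from $v_i$ to $v_j$. If $(K_\nu^\to)^*\not\subseteq F$, it would apply to the straight detour for $K_\nu^\to$ from $v_i$ to $v_j$. In both cases there would be an $R$-walk from $b$ to $\sigma b'$.

Hence $K_\nu^\leftarrow=\emptyset$ and $K_\nu=K_\nu^\to$. The walk never moves backward, and its distinct positions are the required cut points. □

To finish the proof of Theorem 1, take as $\nu$-intervals of a star $\nu$ all intervals whose endpoints are linked by $T_\nu$, divided as in Lemma 7. By Lemmas 5 and 7, for every node $\nu$, including $\top$, the endpoints of each step of a $\nu$-interval are linked by $R_\nu$. By Lemma 6 we have a $c$-parse of $w$. The sets $K_\nu$ were defined before $w\in\Lambda$ was chosen. □

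### A.3 Proof of Lemma 2

Let $x,y,z$ be words whose images lie in a viable submonoid. Then $\{x,y,z\}^*\subseteq\mathrm{Fact}(L)$.

For $L=D_n$, each of these words has equally many $a$'s and $b$'s, because all its powers are factors of words in $D_n$. It therefore acts as a partial identity on the levels $0,\dots,n-1$. This action determines the syntactic class. Partial identities are idempotent and commute, so the identity of **DA** holds.

For $L=\Sigma^*\setminus\Sigma^*\Phi\Sigma^*$ we have $\mathrm{Fact}(L)=L$. We may assume that $xyz$ is nonempty. Choose $k$ greater than the length of every word in $\Phi$, with $\eta(xyz)^k$ idempotent. The words $(xyz)^ky(xyz)^k$ and $(xyz)^k$ both belong to $L$, and they have the same first $k$ letters and the same last $k$ letters. A context creates a forbidden factor with one of them exactly when it does with the other. So they have the same image under $\eta$. □

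### A.4 Proof of Theorem 2

We use Schützenberger's theorem [20] (see also [7]) that every language recognized by a monoid in **DA** is a finite union of languages $A_0^*a_1A_1^*\cdots a_kA_k^*$, where the $a_i$ are letters and the $A_i$ are sets of letters. Such a language has star height at most one.

Call a set $X\subseteq\Sigma^*$ *$j$-bounded* if, for every $s\in M$, there is a language $X_s$ of star height at most $j$ with

$$X\cap\eta^{-1}(s)\subseteq X_s\subseteq\eta^{-1}(s).$$

Finite sets are 0-bounded. The $j$-bounded sets are closed under subsets and finite unions. They are also closed under concatenation: for $XX'$, use $\bigcup_{s_1s_2=s}X_{s_1}X'_{s_2}$.

If $X$ is $j$-bounded and $N$ is viable, then $(X\cap\eta^{-1}(N))^*$ is $(j+1)$-bounded. To see this, regard $N$ as an alphabet. The words over $N$ with product $s$ form a language recognized by $N$, which is in **DA**. Take an expression of star height at most one for this language and substitute $X_t$ for each letter $t$.

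Now let $q$ express $L$ with star height $h$, and take $c$ from Theorem 1. Define

$$P_0=\Sigma\cup\{\varepsilon\},\qquad Y_j=(P_j)^c,\qquad P_{j+1}=\bigcup_{N\text{ viable}}Y_j\,\big(Y_j\cap\eta^{-1}(N)\big)^*\,Y_j .$$

By the closure properties above, $P_j$ and $Y_j$ are $j$-bounded. Since $\mathrm{Fact}(L)$ is a union of syntactic classes, $\eta(K^*)$ is viable whenever $K^*\subseteq\mathrm{Fact}(L)$. In particular the trivial submonoid is viable, so $P_j\subseteq Y_j\subseteq P_{j+1}$.

Let $w\in L$ be nonempty, and apply Theorem 1 with $\Lambda=\{w\}$. We show two statements by induction on the height $j$ of the subtree at a node $\nu$:

(i) every factor of the label of a step of a $\nu$-interval is in $Y_j$;

(ii) if $\nu$ is a star, every factor of the label of a $\nu$-interval is in $P_{j+1}$.

For (i), the factor splits into at most $c$ factors of labels of pieces. Each lies in $P_j$, either because it has length at most one or by (ii) for a child. For (ii), the factor lies within one step, or it consists of a suffix of a step, some complete steps, and a prefix of a step. The labels of the complete steps lie in $Y_j\cap\eta^{-1}(N)$ for the viable submonoid $N=\eta(K_\nu^*)$.

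At the root, (i) gives $w\in Y_h$. Also $\varepsilon\in Y_h$. So $L\subseteq Y_h$, and $L$ is $h$-bounded. Since $L$ is a union of syntactic classes, it is the union of the witnessing languages for $s\in\eta(L)$. Hence $\mathrm{sh}(L)\le h$. The inequality $\mathrm{ht}(L)\le\mathrm{sh}(L)$ was noted in Section 3.1. □

### A.5 Proof of Theorem 3

We first adapt the classical descent through a complete automaton [8, 9] to parses. The lemma has two versions: for the alphabet $\Sigma_n$ put $\kappa=0$, and for $\Sigma_n^-$ put $\kappa=1$. An *$S$-route* is a route over the chosen alphabet with all its states in $S$.

**Lemma 8.** *For all $c$, $h$, and $S$ with $|S|>\kappa$, there is a nonempty $S$-route $w_S$ with the following property. Suppose that a word has a $c$-parse over a tree of height at most $h$, and that $J$ is an interval with label $w_S$. Then there are a downward path $\top=\nu_0,\nu_1,\dots,\nu_k$ and $\nu_i$-intervals $I_i$ such that all but at most $\kappa$ states of $S$ occur at cut points of $I_1,\dots,I_k$ in the interior of $J$.*

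*Proof.* A word or interval is *$(S',\ell)$-full* if it contains every $S'$-route of length $\ell$ as a factor. If $|S'|>\kappa$, then any finitely many $S'$-routes can be connected into one, which can be prolonged arbitrarily. So we can choose $\ell_0=2,\ell_1,\dots,\ell_{h+1}$ such that, for every such $S'$ and every $j\le h$, some $S'$-route $y_{S',j}$ of length $\ell_{j+1}$ contains $c$ non-overlapping $(S',\ell_j)$-full factors. Let $w_S$ be an $(S,\ell_{h+1})$-full $S$-route.

Let $I_0$ be the $\top$-interval. Given $I_0,\dots,I_i$, let $S_i$ be the set of states of $S$ that occur at none of their cut points in the interior of $J$. Put $S_{-1}=S$, and note that $S_0=S$. We maintain the invariant that $I_i\cap J$ is $(S_{i-1},\ell_{h+1-i})$-full.

If $|S_i|\le\kappa$, we stop. Otherwise $I_i\cap J$ contains an occurrence of $y_{S_i,h-i}$. Its inner positions have states in $S_i$, so none of them is a cut point of $I_i$. The occurrence therefore lies within one step, and it can be cut into at most $c$ parts, each contained in a piece.

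These cuts leave at least one of its $c$ full factors intact. The piece containing this factor has length at least two, so it is a $\nu_{i+1}$-interval for a child $\nu_{i+1}$ of $\nu_i$. Taking it as $I_{i+1}$ preserves the invariant. A node at depth $h$ has no children, so the process stops with $i\le h$. □

Let $q$ express $\mathrm{Route}_n$ with star height $h$, and take $c$ from Theorem 1. Apply that theorem to the set $\Lambda$ of the words $w_S$ for all nonempty $S\subseteq\{1,\dots,n\}$, with $\kappa=0$.

For all $x,y\in K_\nu$, the word $xy$ is a route. So if $K_\nu\ne\emptyset$, all its words begin and end in one state $p(\nu)$. In each of the parses, every cut point of a $\nu$-interval has state $p(\nu)$.

Apply Lemma 8 to the parse of $w_S$, obtaining stars $\nu_1,\dots,\nu_k$. Each $p(\nu_i)$ lies in $S$, because $w_S$ is an $S$-route. By the lemma, each state of $S$ is some $p(\nu_i)$. Thus

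$$S=\{p(\nu_1),\dots,p(\nu_k)\}.$$

The star $\nu_k$ determines its ancestors, and hence it determines $S$. So there are at least $2^n-1$ stars. For $S=\{1,\dots,n\}$ we also obtain $h\ge k\ge n$. □

### A.6 Proof of Theorem 4

**The query.** Let $A_p$ be the set of words $u$ over $\Sigma_n^-$ with $p\notin\mathrm{Err}(u)$. Let $C_p$ consist of the letters that do not enter $p$ and the words $a_{sp}a_{pt}$. Since no letter both leaves and enters $p$,

$$A_p=C_p^*\,\big(\{\varepsilon\}\cup\{a_{sp}\mid s\ne p\}\big).$$

The complement of $A_p$ consists of the words that contain one of finitely many factors of length two. So $A_p$ and its complement have expressions $e_p$ and $\bar e_p$ of star height one and polynomial size. Define the LPE

$$e_\cap=\big\langle ?v,\ \langle e_1,(\mathsf{GRAPH}\ ?v\ \{\,\})\rangle\ \mathsf{AND}\ \cdots\ \mathsf{AND}\ \langle e_n,(\mathsf{GRAPH}\ ?v\ \{\,\})\rangle\big\rangle .$$

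It leads from $s$ to $t$ exactly if, for every $p$, some walk from $s$ to $t$ has its label in $A_p$. Let $e$ be the alternation of $e_\cap/\#/e_\cap$ and of $e_p/\#/\bar e_p$ and $\bar e_p/\#/e_p$ for all $p$. Our query is $\langle e,(\mathsf{GRAPH}\ ?x\ \{\,\})\rangle$. It has star height one, and it is Web-safe by [15, Proposition 2 and Theorem 7].

The alternatives without $e_\cap$ match exactly the walks labeled $u\#v$ with $\mathrm{Err}(u)\ne\mathrm{Err}(v)$. If both error sets are empty, then $e_\cap/\#/e_\cap$ connects the ends of the walk.

Conversely, suppose that $e_\cap/\#/e_\cap$ leads from $s$ to $t$. Then there are words $u_p,v_p\in A_p$, for all $p$, such that every word $u_p\#v_r$ labels a walk from $s$ to $t$. If $\mathrm{Err}(u_p)\ne\mathrm{Err}(v_r)$ for some $p$ and $r$, that word is in $L_n$. Otherwise all $2n$ error sets are equal. The common set contains no $p$, so it is empty, and $u_1\#v_1\in L_n$.

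**The lower bound.** Let a regular expression of star height $h$ and size $c$ define $L_n$. Let $u$ be a route over $\Sigma_n^-$ that contains the word $w_S$ of Lemma 8, with $\kappa=1$, for every $S$ with $|S|\ge2$. Then $u\#u\in L_n$.

A derivation of this word from the expression gives a $c$-parse over the star tree of the expression. The $\nu$-intervals are the nonempty factors matched by the star $\nu$, and their steps are the nonempty iterations. No interval of a star contains $\#$, since deleting it would give a word of $L_n$ without $\#$.

Call a state $p$ *weak* in one of the two copies of $u$ if some interval of a star has cut points $i,j$ in the interior of that copy, with state $p$ at $i$ and a different state at $j$. Here positions are counted within the copy. By deleting iterations (if $i<j$) or repeating them (if $i>j$), we can replace the copy with $u[0,i]\,u[j,|u|]$. This word has error set exactly $\{p\}$.

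Replacements in the two copies affect disjoint parts of the derivation, so they can be made together. If $p$ were weak in both copies, the expression would generate a word with error set $\{p\}$ on both sides, and such a word is not in $L_n$. Hence, in one of the copies, the set $S$ of states that are not weak has at least $n/2$ elements.

If $|S|\le1$, the bound is trivial. Otherwise apply Lemma 8 to an occurrence $J$ of $w_S$ in that copy. Each interval $I_i$ has at most one state of $S$ at its cut points in the interior of $J$, because two such states would both be weak. Therefore $h\ge k\ge|S|-1\ge n/2-1$. □
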